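# Proximity Operator of the Matrix Perspective Function at a Cost Independent of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Won reduced the proximity operator of the matrix perspective function to a scalar equation and solved it by a guarded Newton method that converges quadratically in the limit. We replace this asymptotic guarantee with one that is uniform over all inputs. For every $p\times p$ input, $O(\log p)$ evaluations locate a point from which $k$ Newton steps leave a residual of at most $2^{-2^k}$. The constants are absolute: no norm, condition number or eigenvalue gap enters. In exact arithmetic, the operator is then computed to relative accuracy $\varepsilon$ with one spectral decomposition, $O(1)$ matrix products and $O(p^2\log p\,\log\log(p/\varepsilon))$ further operations. We also prove three lower bounds. The guarded Newton method can take arbitrarily many steps already for $p=1$. Every deterministic method that sees the input only through the scalar function and its derivative needs $\Omega(p)$ evaluations. The dependence of our operation count on $\varepsilon$ is optimal.

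## 1 Introduction

Let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices. For $\Omega\in\mathbb S^p$ and $\eta\in\mathbb R^p$, the matrix perspective function is

$$
\phi(\Omega,\eta)=\begin{cases}\tfrac12\eta^T\Omega^\dagger\eta,&\Omega\succeq0,\ \eta\in\operatorname{range}(\Omega),\\ \infty,&\text{otherwise},\end{cases}
$$

where $\Omega^\dagger$ is the pseudoinverse. It is closed, convex and positively homogeneous. We study the cost of computing

$$
\mathbf{prox}_{\gamma\phi}(X,y)=\arg\min_{\Omega,\eta}\Big[\phi(\Omega,\eta)+\tfrac1{2\gamma}\|(\Omega,\eta)-(X,y)\|^2\Big],\qquad\gamma>0,
$$

where $\|(X,y)\|^2=\|X\|_F^2+\|y\|_2^2$.

Write $M=M_+-M_-$ for the splitting of a symmetric matrix into its positive and negative parts. Let $e=(0,\dots,0,1)^T\in\mathbb R^{p+1}$, and set

$$
\bar X=\begin{bmatrix}-X&y/\sqrt2\\ y^T/\sqrt2&1\end{bmatrix},\qquad f(\mu)=1-e^T(\bar X-\mu ee^T)_+e .
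$$

Our starting point is the following reduction.

**Fact 1** (Won [19, Theorems 1 and 2]). *The function $f$ is nondecreasing and has exactly one root $\mu^\star$, which lies in $[0,\|\bar X\|_F^2/2]$. If $[\Lambda_{11}\ \ \lambda_{12}]$ denotes the first $p$ rows of $(\bar X-\mu^\star ee^T)_-$, with $\Lambda_{11}\in\mathbb S^p$, then $\mathbf{prox}_\phi(X,y)=(\Lambda_{11},-\sqrt2\lambda_{12})$.*

Won finds $\mu^\star$ by Newton steps projected onto a shrinking bracket, and proves that the iterates converge, with an asymptotically quadratic rate [19, Theorem 3]. That theorem does not say when the quadratic phase begins. Each step needs a spectral decomposition, either fresh or obtained by a rank-one update.

### 1.1 Applications and earlier work

The function $\phi$ appears in Gaussian likelihoods written in natural parameters, in the pseudolikelihood of graphical models, and in a heteroskedastic scaled lasso [19]. Splitting methods for these problems call

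$$
\mathbf{prox}_{\gamma\phi}(X,y)=\gamma\,\mathbf{prox}_\phi(X/\gamma,y/\gamma)\tag{1}
$$

at every iteration. The outer method chooses the arguments, and a small step size makes them large. It is therefore useful to have a cost bound that does not depend on them.

Scalar equations also describe the proximity operators of perspectives with a real-valued scale [6, 7, 9]. The matrix case is a matrix nearness problem (see [15] for a survey), and Won's method follows the dual Newton methods of [4, 16]. For some other scalar equations, a search followed by Newton's method gives doubly logarithmic bounds [2, 17, 20]. We use the same two-phase plan. Those bounds contain a range or condition parameter, and we know of no earlier bound for $\mathbf{prox}_\phi$ that is free of such parameters.

### 1.2 Contributions

We show 1) that $O(\log p)+\log_2\log_2(1/\varepsilon)$ evaluations give $|f(\mu)|\le\varepsilon$ for every input (Theorem 3, the main result); 2) that after one spectral decomposition of $X$, the root finding costs $O(p^2\log p\,\log\log(p/\varepsilon))$ operations, including all inner eigenvalue computations (Theorem 4); 3) that neither the guarded Newton method nor any other deterministic method based only on $f$ and $f'$ can match the first bound (Theorems 5 and 6); and 4) that the second bound is optimal in $\varepsilon$ (Theorem 7).

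An *operation* is an exact real addition, subtraction, multiplication, division or comparison, or a root of order at most 14 of a positive number. Implied constants are absolute unless stated otherwise. Logarithms inside $O(\cdot)$ are read as being at least 1.

## 2 Characterization of the proximity operator via a secular equation

In this section we write $f$ and its derivatives as sums without cancellation. It is convenient to use the corner entry $t=1-\mu$ as the variable. Put $A=-X$, $b=y/\sqrt2$ and

$$
Z(t)=\begin{bmatrix}A&b\\ b^T&t\end{bmatrix},\qquad h(t)=e^TZ(t)_+e=1-f(1-t).
$$

Then $h$ is nondecreasing and $t^\star=1-\mu^\star$ is the unique solution of $h(t)=1$. Let $\Pi(t)$ be the pair read from $Z(t)_-$ as in Fact 1.

The residual $h(t)-1$ is a backward error in the step size. Indeed, if $\gamma=h(t)>0$, then Fact 1 for $(X/\gamma,y/\gamma)$ and (1) give $\Pi(t)=\mathbf{prox}_{\gamma\phi}(X,y)$.

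The residual also bounds the forward error. Let $z=(X,y)$ and $z^\star=\mathbf{prox}_\phi(z)$. Since $z-z^\star\in\partial\phi(z^\star)$, we have $z^\star=\mathbf{prox}_{\gamma\phi}(z^\star+\gamma(z-z^\star))$. Nonexpansiveness gives $\|\Pi(t)-z^\star\|\le|\gamma-1|\,\|z-z^\star\|$. The map $I-\mathbf{prox}_\phi$ is also nonexpansive and fixes $0$, so

$$
\|\Pi(t)-\mathbf{prox}_\phi(X,y)\|\le|h(t)-1|\,\|(X,y)\|.\tag{2}
$$

If $y=0$, the answer is $(X_+,0)$. Assume $y\ne0$ from now on. We use the classical secular equation [8, 11]. Projecting $b$ onto the eigenspaces of $A$ and dropping the zero projections, write

$$
b=\sum_{i=1}^{n-1}\beta_iv_i,\qquad Av_i=a_iv_i,\quad\|v_i\|_2=1,\quad\beta_i>0,\quad a_1<\dots<a_{n-1}.
$$

Here $2\le n\le p+1$. Define

$$
m(x)=x+\sum_i\frac{\beta_i^2}{a_i-x},\qquad\text{so that}\qquad m'(x)=1+\sum_i\frac{\beta_i^2}{(x-a_i)^2}.
$$

The poles $a_i$ cut the line into $n$ open intervals, and $m$ maps each of them increasingly onto $\mathbb R$. Let $\lambda_j(t)$ be the solution of $m(x)=t$ in the $j$th interval, and put

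$$
w_j(t)=\lambda_j'(t)=\frac1{m'(\lambda_j(t))},\qquad z_j=\Big(\sum_i\frac{\beta_iv_i}{\lambda_j-a_i},\ 1\Big)\in\mathbb R^{p+1}.
$$

Then $Z(t)z_j=\lambda_jz_j$ and $\|z_j\|_2^2=1/w_j$. The $z_j$ span the same space as $e$ and the vectors $(v_i,0)$. On the orthogonal complement of this space, $Z(t)$ acts as $A$. Hence

$$
h=\sum_jw_j(\lambda_j)_+,\qquad
Z(t)_-=\sum_jw_j(\lambda_j)_-z_jz_j^T+\begin{bmatrix}A_--\sum_i(a_i)_-v_iv_i^T&0\\0&0\end{bmatrix}.\tag{3}
$$

Call $t$ *regular* if no $\lambda_j(t)$ is zero. Only $t=m(0)$ can fail to be regular. Let $\psi(x)=x$ for $\operatorname{Re}x>0$ and $\psi(x)=0$ for $\operatorname{Re}x<0$. Partial fractions give

$$
G_t(x):=\frac1{m(x)-t}=\sum_j\frac{w_j(t)}{x-\lambda_j(t)}.
$$

For regular $t$, therefore, $h(t)=\frac1{2\pi\mathrm i}\oint\psi G_t\,dx$, on a contour that surrounds the $\lambda_j(t)$ and avoids the imaginary axis. We also have

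$$
G_{t'}-G_t=(t'-t)G_tG_{t'},\qquad\partial_tG_t=G_t^2,\qquad\partial_t^2G_t=2G_t^3.
$$

Expanding the products and applying the contour formula for divided differences proves the next theorem.

**Theorem 1.** *For regular $t,t'$, let $S(t,t')=\sum_{i,j}w_i(t)w_j(t')\,\psi[\lambda_i(t),\lambda_j(t')]$. Then*

$$
h(t')-h(t)=(t'-t)S(t,t'),\qquad h'(t)=S(t,t),\qquad h''=2\sum_{i,j,q}w_iw_jw_q\,\psi[\lambda_i,\lambda_j,\lambda_q].\tag{4}
$$

*Every term is nonnegative. For $x,x',\xi,\xi'>0$, the nonzero divided differences are, up to the order of the arguments,*

$$
\begin{gathered}
\psi[x,x']=1,\qquad\psi[x,-\xi]=\frac x{x+\xi},\\
\psi[x,x',-\xi]=\frac{\xi}{(x+\xi)(x'+\xi)},\qquad\psi[x,-\xi,-\xi']=\frac{x}{(x+\xi)(x+\xi')}.
\end{gathered}\tag{5}
$$

**Remark 1.** These are rank-one cases of the Daleckii–Krein formulas [3]. The expression for $h'$ appears in [19, Theorem 4], and the sign of $h''$ also follows from Heinävaara's work [10]. We use them because they turn relative control of the $w_j$ and $|\lambda_j|$ into relative control of $h$, $h'$ and $h''$.

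## 3 Uniformly quadratically convergent Newton algorithm

We look for an interval around $t^\star$ on which the $w_j$ and $|\lambda_j|$ are almost constant in the relative sense. Such an interval can be an arbitrarily small part of the bracket in Fact 1. To reach it in $O(\log n)$ steps, we replace positive sums by their largest terms and search among the points where the largest term changes. The first device is the principle behind Newton polygons and tropical roots [1]. The second is familiar from parametric search [14].

**Definition 1.** *A bracket is an interval with $t^\star$ in its interior. A compact bracket is tight if its points are regular and, for every $j$ and every $a\in\{0,a_1,\dots,a_{n-1}\}$, the function $|\lambda_j(t)-a|$ varies on it by a factor of at most $\exp(1/20)$.*

An *evaluation* at $t$ computes all $\lambda_j(t)$ and $w_j(t)$, and hence $h(t)$ and $h'(t)$. The spectral decomposition in one step of Won's method supplies the same data. If an evaluation finds $h(t)=1$, we stop. To *search* a finite set $F$ is to shrink the current bracket by binary search until no point of $F$ is in its interior. This takes $O(\log|F|)$ evaluations. We write $U\asymp V$ if $n^{-C}\le U/V\le n^C$ for an absolute constant $C$.

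**A common coordinate.** Let $r(x)=\min\{1,\min_i|x-a_i|/\beta_i\}$. Then

$$
r(x)^{-2}\le m'(x)\le n\,r(x)^{-2}.\tag{6}
$$

Let $B$ consist of $0$ and the kinks of the piecewise affine function $r$, with the poles removed.

We have $|B|\le2n$, and $B$ can be found in $O(n^2)$ operations. To see this, start from the constant 1 and insert the functions $|x-a_i|/\beta_i$ in order of decreasing $\beta_i$. The current minimum is $(1/\beta_i)$-Lipschitz, so the new function lies below it on a single interval containing $a_i$. Each insertion thus takes $O(n)$ operations and adds at most two kinks besides $a_i$.

Let $[l,u]$ be the bracket left after searching $m(B)$. Parametrize it by

$$
t(s)=\frac{l+su}{1+s},\qquad H(s)=h(t(s)),\qquad 0\le s\le\infty,
$$

and define $s^\star$ by $t(s^\star)=t^\star$. Each $\lambda_j$ has a fixed sign on $(l,u)$. Let $P$ be the set of indices for which the sign is positive. It is nonempty because $h(t^\star)=1$.

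**A piecewise monomial model.** From the evaluations at $l$ and $u$, form $\kappa_j=\sqrt{w_j(l)/w_j(u)}$ and

$$
\hat\lambda_j(s)=\frac{\max\{|\lambda_j(l)|,\ \kappa_js|\lambda_j(u)|\}}{\max\{1,\kappa_js\}},\qquad
\hat w_j(s)=w_j(l)\Big(\frac{\max\{1,s\}}{\max\{1,\kappa_js\}}\Big)^2.\tag{7}
$$

For $i\in P$ and any $j$, let

$$
T_{ij}(s,s')=\hat w_i(s)\hat w_j(s')\cdot\begin{cases}1,&j\in P,\\ \min\{1,\hat\lambda_i(s)/\hat\lambda_j(s')\},&j\notin P,\end{cases}
$$

and put

$$
D(s)=(u-l)\min\{s,1/s\}\max_{i\in P,\,j}T_{ij}(s,s).
$$

Section A.2 shows that $sH'(s)\asymp D(s)$. Three searches in the variable $s$ reduce $D$ to a single monomial.

1. Search the set consisting of $1$ and the at most $2n$ other points where a maximum in (7) switches. On the new bracket, each $\hat\lambda_j$ is a monomial with exponent in $\{0,\pm1\}$, and each $\hat w_j$ is a monomial with exponent in $\{0,\pm2\}$.
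2. Search the pairwise crossing points of the monomials $\hat\lambda_j$ with different exponents. Now $D$ is a maximum of at most $n^2$ monomials with integer exponents in $[-7,7]$.
3. For each exponent keep the largest coefficient, and search the crossing points of the at most 15 remaining monomials.

We obtain $0\le s_0<s^\star<s_1\le\infty$ such that $D(s)=cs^\nu$ on $(s_0,s_1)$, with $c>0$ and $\nu$ an integer. Integrating this model suggests the estimate

$$
\hat s=\begin{cases}\big(s_0^\nu+(1-H(s_0))/c\big)^{1/\nu},&\nu>0,\\ \big(s_1^\nu+(H(s_1)-1)/c\big)^{1/\nu},&\nu<0,\\ s_0,&\nu=0,\end{cases}\tag{8}
$$

where $\infty^\nu=0$ for $\nu<0$.

---

**Algorithm 1** Localized Newton

1. Start from $[1-\|\bar X\|_F^2/2,\ 1]$, evaluate at both ends, and search $m(B)$ to obtain $[l,u]$.
2. Perform the three searches above and compute $\hat s$ from (8).
3. Set $g=2$. Replace $g$ by $g^2$ until $H(\hat s/g)<1<H(\hat sg)$.
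4. Bisect $[\hat s/g,\hat sg]$ at geometric means until its endpoints satisfy $s_+/s_-\le1+1/(20n^2)$. Set $J=[t_-,t_+]=[t(s_-),t(s_+)]$.
5. Set $t_0=t_+$ and iterate $t_{k+1}=t_k-(h(t_k)-1)/h'(t_k)$.

---

**Theorem 2.** *Steps 1–4 use $O(\log n)$ evaluations and $O(n^2\log n)$ other operations. Unless they find $t^\star$ exactly, they return a tight bracket $J$.*

The proof is in the Supplement. Its delicate case is $\nu=0$, where a model accurate to a polynomial factor does not by itself locate the root. We now deduce the main result.

**Theorem 3.** *For every $p$ and every $(X,y)$ with $y\ne0$, Algorithm 1 either finds $t^\star$ or reaches step 5 within $O(\log p)$ evaluations. In the latter case, the iterates $\mu_k=1-t_k$ satisfy, for all $k\ge0$,*

$$
|\mu_k-\mu^\star|\le2^{1-2^k}|\mu_0-\mu^\star|,\qquad|f(\mu_k)|\le2^{-2^k},
$$

$$
\|\Pi(t_k)-\mathbf{prox}_\phi(X,y)\|\le2^{-2^k}\|(X,y)\|.
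$$

*Proof.* The count follows from Theorem 2. On the tight bracket $J$, each $|\lambda_j|$ varies by a factor of at most $\exp(0.05)$. By the formula for $m'$, each $w_j$ varies by a factor of at most $\exp(0.1)$. By (3)–(5), the functions $h$, $h'$ and $h''$ vary by factors of at most $\exp(0.15)$, $\exp(0.3)$ and $\exp(0.45)$, respectively. Also $h'>0$ on $J$, since $P\ne\emptyset$. With extrema taken over $J$,

$$
|J|\max h''\le\exp(0.45)\big(h'(t_+)-h'(t_-)\big)\le\exp(0.45)(\exp(0.3)-1)\min h'\le\min h'.
$$

Similarly, since $h(t_-)<1$,

$$
|J|\max h'\le\exp(0.3)\big(h(t_+)-h(t_-)\big)\le\exp(0.3)(\exp(0.15)-1)\le\tfrac12.
$$

Let $N$ be the Newton map and $E(t)=|t-t^\star|/|J|$. Taylor's theorem gives

$$
E(N(t))\le\tfrac12E(t)^2,\qquad|h(t)-1|\le\tfrac12E(t)\qquad(t\in J).\tag{9}
$$

As $h$ is increasing and convex on $J$, the iterates stay in $[t^\star,t_+]$. From $E(t_0)\le1$ and (9) we get $E(t_k)\le2^{1-2^k}E(t_0)$, which is the first bound. The other two follow from (9) and (2). ∎

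**Remark 2.** The first bound says that $\mu_0$ is an approximate zero in the sense of Smale [18]. The second says that $\Pi(t_k)$ is exactly $\mathbf{prox}_{\gamma\phi}(X,y)$ for some $\gamma$ with $|\gamma-1|\le2^{-2^k}$. It is an absolute bound, however large the input is.

**Computational cost.** An evaluation requires solving $n$ secular equations. The next theorem accounts for this work and for the errors it introduces. It is proved in the Supplement.

**Theorem 4.** *Given a spectral decomposition of $X$, the vector $y$ and $\varepsilon\in(0,1/4]$, one can compute $\mu$ with $|f(\mu)|\le\varepsilon$ in*

$$
O\big(p^2\log p\,\log\log(p/\varepsilon)\big)
$$

*operations. With $O(1)$ additional products of matrices of order at most $p+1$, one obtains $(\Omega,\eta)$ with $\|(\Omega,\eta)-\mathbf{prox}_\phi(X,y)\|\le\varepsilon\|(X,y)\|$.*

Up to these nearly quadratic terms and a few matrix products, the general problem therefore costs the same as the usual computation of the special case $\mathbf{prox}_\phi(X,0)=(X_+,0)$.

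## 4 Lower bounds

### 4.1 The guarded Newton method

Where $f'>0$, the method of [19, Algorithm 1] takes a Newton step and projects the result onto the current bracket. That bracket is initially $[0,\|\bar X\|_F^2/2]$ and always contains the current iterate. The number of steps cannot be bounded in terms of $p$ and $\varepsilon$.

**Theorem 5.** *Let $p=1$, $X=0$ and $y=\sqrt2\,b$ with $b\ge54$, so that the initial bracket is $[0,b^2+\frac12]$. From any starting point in this bracket outside $(b,\,1+3b^{4/3})$, the guarded Newton iterates satisfy $|f(\mu_k)|\ge\frac12$ for all $k\le\log_8(b/54)$.*

*Proof.* The positive eigenvalue $\lambda$ of $Z(t)$ satisfies $t=\lambda-b^2/\lambda$. Put $W=\lambda+b^2/\lambda=\sqrt{t^2+4b^2}$. Direct calculation gives

$$
h=\frac{\lambda^2}W\ge\frac{b^4}{W^3},\qquad\frac h{h'}=W\,\frac{\lambda^2+b^2}{\lambda^2+3b^2}\in[W/3,\,W].
$$

Suppose $\mu_0\le b$, and let $M_k=|t_k|+2b$, so that $M_0\le3b$. If $h(t_k)\ge1$, the step has length at most $W\le M_k$, and hence $M_{k+1}\le2M_k$. By induction, $M_k\le3b\,2^k$ and $h(t_k)\ge b/(27\cdot8^k)\ge2$ as long as $8^k\le b/54$.

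Suppose instead that $\mu_0\ge1+3b^{4/3}$. Then $\lambda\le b^2/|t_0|$, so $h(t_0)\le b^4/|t_0|^3\le1/27$. The step has length $(1-h)/h'\ge26|t_0|/3\ge\mu_0$. Thus $\mu_1=0$, and the first case applies from there. ∎

### 4.2 Methods that use only function values and derivatives

Algorithm 1 uses the numbers $a_i$ and $\beta_i$ to decide where to evaluate. Bisection, the secant method and guarded Newton use only $f$ and $f'$. This restriction raises the worst-case count from $O(\log p)$ to $\Omega(p)$, even for crude accuracy.

**Theorem 6.** *For each $p\ge2$ there are a diagonal matrix $X$ and a number $R>0$ with the following property. Consider any deterministic method that knows $X$ and $\|y\|_2=R$, and learns more about $y$ only by querying $f$ and its generalized derivative at no more than $(p-2)/3$ points. For some such $y$, it returns a point $\mu$ with $|f(\mu)|\ge1$.*

### 4.3 Dependence on the accuracy

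For fixed $p$, diagonal $X$ and $\varepsilon=2^{-2^k}$, Theorem 4 uses $O(k)$ operations. This order cannot be improved. Lower bounds of this kind go back to Kung [12] and Renegar [17].

**Theorem 7.** *Let $p\ge8$ and $X=\operatorname{diag}(1,\dots,p)$. There is $y\in\mathbb Q^p$ such that any program with finitely many rational constants that, given $k$, computes $\mathbf{prox}_\phi(X,y)$ to relative error $2^{-2^k}$ uses $\Omega(k)$ operations as $k\to\infty$.*

Theorems 6 and 7 are proved in the Supplement.

## 5 Discussion

The cost of the proximity operator of the matrix perspective function can be bounded by the dimension and the accuracy alone. Our results are worst-case statements in exact arithmetic, with one spectral decomposition taken as a primitive. We have not optimized the constant in $O(\log p)$, analyzed rounding errors or run experiments. On the Gaussian inputs tested in [19], guarded Newton needs at most eight steps, and we do not claim to be faster there. The instances in Theorem 6 have very large entries. We do not know whether the term $\log p$ in Theorem 3 is necessary.

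# Supplement

## A Proofs

### A.1 A key lemma

A *cell* is a compact interval $[x_0,x_1]$, $x_0<x_1$, that contains no pole and has no point of $B$ in its interior. On a cell, $r$ is positive and affine. For $x$ in the interior, let $\sigma=(x-x_0)/(x_1-x)$. For $a\in\{0,a_1,\dots,a_{n-1}\}$,

$$
|x-a|=\frac{|x_0-a|+\sigma|x_1-a|}{1+\sigma},\qquad r(x)=\frac{r(x_0)+\sigma r(x_1)}{1+\sigma}.\tag{A.1}
$$

In particular,

$$
\Big|\frac{d\log|x-a|}{d\log\sigma}\Big|\le1.\tag{A.2}
$$

The lemma says that on a cell, $m$ is a Möbius map up to a distortion that depends only on $n$.

**Lemma A.1.** *For $x$ in the interior of a cell $[x_0,x_1]$, let $s=\dfrac{m(x)-m(x_0)}{m(x_1)-m(x)}$. Then*

$$
\frac1n\le\frac{\sigma\,r(x_1)}{s\,r(x_0)}\le n,\qquad0<\frac{d\log\sigma}{d\log s}\le n^2.
$$

*Proof.* Since $r$ is affine, $\int_\xi^{\xi'}r^{-2}=(\xi'-\xi)/(r(\xi)r(\xi'))$ within the cell. By (6), the divided differences of $m$ satisfy

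$$
\frac1{r(\xi)r(\xi')}\le m[\xi,\xi']\le\frac n{r(\xi)r(\xi')}.
$$

Apply these inequalities to the identities

$$
\frac\sigma s=\frac{m[x,x_1]}{m[x_0,x]},\qquad\frac{d\log\sigma}{d\log s}=\frac{m[x_0,x]\,m[x,x_1]}{m'(x)\,m[x_0,x_1]}.\qquad∎
$$

### A.2 Proof of Theorem 2

After step 1, no point of $m(B)$ lies in $(l,u)$. Hence each $[\lambda_j(l),\lambda_j(u)]$ is a cell. At $x=\lambda_j(t(s))$, the coordinate $s$ of Lemma A.1 is the parameter $s$, for every $j$.

By (6), $w_j\asymp r(\lambda_j)^2$. Lemma A.1 therefore gives $\sigma\asymp\kappa_js$ in the $j$th cell, and (A.1) gives

$$
|\lambda_j(t(s))|\asymp\hat\lambda_j(s),\qquad w_j(t(s))\asymp\hat w_j(s)\qquad(0<s<\infty).\tag{A.3}
$$

Now $x/(x+\xi)$ is within a factor 2 of $\min\{1,x/\xi\}$, and $S$ has at most $n^2$ terms, all nonnegative. Theorem 1 yields

$$
S(t(s),t(s'))\asymp\max_{i\in P,\,j}\max\{T_{ij}(s,s'),\,T_{ij}(s',s)\}.\tag{A.4}
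$$

Taking $s'=s$ and using $s\,t'(s)=(u-l)s/(1+s)^2$, we obtain

$$
sH'(s)\asymp D(s).\tag{A.5}
$$

Finally, $|\lambda_j(l)|\le|\lambda_j(u)|$ for $j\in P$, and the reverse holds for $j\notin P$. Inspecting (7) on the two sides of $\kappa_js=1$ shows that

$$
\hat\lambda_j\text{ is nondecreasing for }j\in P\text{ and nonincreasing for }j\notin P.\tag{A.6}
$$

**Lemma A.2.** *The estimate (8) satisfies $0<\hat s<\infty$ and $|\log(s^\star/\hat s)|\le n^{O(1)}$.*

*Proof.* If $\nu>0$, integrating (A.5) gives $1-H(s_0)\asymp c\,((s^\star)^\nu-s_0^\nu)$. Divide by $c$ and add $s_0^\nu$ to get $\hat s^\nu\asymp(s^\star)^\nu$. If $\nu<0$, the same argument applies to $H(s_1)-1\asymp c\,((s^\star)^\nu-s_1^\nu)$. In both cases $\hat s\asymp s^\star$.

Let $\nu=0$. We show that $\log(s_1/s_0)\le n^{O(1)}$ by estimating an increment of $H$ in two ways. Take any $[\alpha,\omega]\subset(s_0,s_1)$ with $\omega=2^{2L+1}\alpha$ and $L\ge1$. For $s\in[\alpha,\omega/2]$, integrating (A.5) gives

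$$
H(\omega)-H(s)\asymp c\log(\omega/s).\tag{A.7}
$$

For the second estimate, we claim that each $T_{ij}(s,s')$ is a monomial in $(s,s')$ on the whole square $(s_0,s_1)^2$. Only the case $j\notin P$ needs an argument. After the second search, either $\hat\lambda_i\le\hat\lambda_j$ throughout $(s_0,s_1)$ or $\hat\lambda_i\ge\hat\lambda_j$ throughout. In the first case, (A.6) with $s''=\max\{s,s'\}$ gives

$$
\hat\lambda_i(s)\le\hat\lambda_i(s'')\le\hat\lambda_j(s'')\le\hat\lambda_j(s').
$$

In the second case, $s''=\min\{s,s'\}$ gives the reverse chain. So the minimum in $T_{ij}$ never switches on the square, which proves the claim.

Moreover, for $s\le\omega/2$,

$$
t(\omega)-t(s)=\frac{(u-l)(\omega-s)}{(1+s)(1+\omega)}\asymp\frac{(u-l)\,\omega}{\max\{1,s\}\max\{1,\omega\}}.
$$

The right side is a monomial in $s$, because $1\notin(s_0,s_1)$. By (4) and (A.4), it follows that $H(\omega)-H(s)\asymp M(s)$ on $[\alpha,\omega/2]$, where $M$ is a maximum of monomials with integer exponents.

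Consider the point $s=2^L\alpha$. There, a monomial of $M$ with nonnegative exponent is at most $M(\omega/2)$, and one with negative exponent is at most $2^{-L}M(\alpha)$. Applying (A.7) at the three points $2^L\alpha$, $\omega/2$ and $\alpha$, we find

$$
L+1\le n^{O(1)}\max\{1,\ 2^{-L}(2L+1)\}\le n^{O(1)}.
$$

This holds for every admissible $[\alpha,\omega]$. Hence $s_0>0$, $s_1<\infty$ and $\log(s_1/s_0)\le n^{O(1)}$. ∎

*Proof of Theorem 2.* Steps 1 and 2 search four sets of size $O(n^2)$. They take $O(\log n)$ evaluations and, with sorting, $O(n^2\log n)$ operations. The crossing points and (8) require roots of order at most 14.

By Lemma A.2, step 3 ends after $O(\log n)$ squarings with $\log g\le n^{O(1)}$. Step 4 then takes $O(\log n)$ bisections. The final bracket lies in $(l,u)$, so its points are regular. By Lemma A.1 and (A.2), each $\log|\lambda_j-a|$ varies on it by at most $n^2\log(s_+/s_-)\le1/20$. ∎

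### A.3 Proof of Theorem 4

Let $d_j(t)$ be the distance from $\lambda_j(t)$ to $\{0,a_1,\dots,a_{n-1}\}$. Call $(x_j)$ *$\delta$-accurate at $t$* if $|x_j-\lambda_j(t)|\le\delta\,d_j(t)$ for all $j$. For $\delta\le1/10$, such a list gives every $\lambda_j$, $\lambda_j-a_i$ and $w_j$ with the correct sign and relative error $O(\delta)$. By (3) and (5), such lists also give $h$ and $S$ with relative error $O(\delta)$, in $O(n^2)$ operations.

**Lemma A.3.** *Let $0<\delta\le1/10$.*

*(a) One Newton step for $m(x)=t$, applied to each entry, turns a $\delta$-accurate list into a $2\delta^2$-accurate list.*

*(b) For any $t$, a $\delta$-accurate list can be computed in $O(n^2\log\log(n/\delta))$ operations.*

*Proof.* (a) Let $\zeta$ lie between $x_j$ and $\lambda_j$. Termwise comparison gives $|m''(\zeta)|\le2m'(\zeta)/(0.9\,d_j)$ and $m'(\zeta)\le(11/9)^2m'(x_j)$. By Taylor's theorem, the new error is at most $(11/9)^2\delta^2d_j/0.9\le2\delta^2d_j$. If $d_j=0$, then $x_j$ is already exact.

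(b) Let $R=1+|t|+\|A\|_F+\|b\|_2$, so that all $|\lambda_j|$ and $|a_i|$ are at most $R-1$. If $a_i$ is a pole nearest to $\lambda_j$, then $|\lambda_j-a_q|\ge|a_i-a_q|/2$ for $q\ne i$. The equation $m(\lambda_j)=t$ gives

$$
\frac{\beta_i^2}{|\lambda_j-a_i|}\le2R+2\sum_{q\ne i}\frac{\beta_q^2}{|a_i-a_q|}.
$$

In $O(n^2)$ operations we can thus find $\Delta\in(0,1)$ that is smaller than every $|\lambda_j-a_i|$ and than a third of every gap between poles.

Evaluate $m$ at the $O(n)$ nodes $B\cup\{\pm R\}\cup\{a_i\pm\Delta\}$ and compare the values with $t$. For each $j$, this either identifies $\lambda_j$ as a node or places it inside a cell bounded by two consecutive nodes.

In the second case, Lemma A.1 gives the coordinate $\sigma$ of $\lambda_j$ within a factor $n$. After $O(\log\log n)$ geometric bisections in $\sigma$, it is known within a factor $\exp(1/20)$. By (A.2), the corresponding point is within $(\exp(1/20)-1)d_j\le d_j/10$ of $\lambda_j$. Now apply (a) $O(\log\log(1/\delta))$ times. Each step costs $O(n)$ operations per eigenvalue. ∎

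*Proof of Theorem 4.* The data $a_i,\beta_i,v_i$ are obtained in $O(p^2)$ operations. We may assume that $\varepsilon$ is below a small absolute constant.

*Localization.* Run steps 1–4 with $\varepsilon^3$-accurate evaluations. If a computed value $\tilde h$ satisfies $|\tilde h-1|\le\varepsilon/2$, then $|h-1|\le\varepsilon$ and we return that point. Otherwise

$$
|h-\tilde h|\le O(\varepsilon^3)(1+|\tilde h-1|)\le|\tilde h-1|/2.
$$

So the sign of $h-1$ is correct, and its size is known within a factor 2.

Build (7) from the computed data. If the computed values of $|\lambda_j(l)|$ and $|\lambda_j(u)|$ are in the wrong order, they agree within a factor $1+O(\varepsilon^3)$, and we exchange them. Then (A.3) and (A.6) still hold, and hence so do (A.4) and (A.5). The proof of Lemma A.2 uses nothing else about these data, and it tolerates a factor 2 in the residuals in (8). Thus we obtain a tight bracket $J$ in $O(n^2\log n\,\log\log(n/\varepsilon))$ operations. It satisfies $V:=h(t_+)-h(t_-)\ge\varepsilon/4$.

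*Newton steps.* We raise the precision along with the iteration, as is usual for Newton's method [5]. Given a $\delta$-accurate list at $t\in J$, with $\delta\le1/10$, compute the residual from

$$
h(t)-1=(h(t_-)-1)+(t-t_-)S(t_-,t),
$$

using the stored list at $t_-$. The last term is at most $V$, so the error is $O(\varepsilon^3)+O(\delta+\varepsilon^3)V=O(\delta+\varepsilon^2)V$. The derivative $S(t,t)$ has relative error $O(\delta)$. Also $|h(t)-1|\le V\le\exp(0.3)\,h'(t)|J|$. Hence the computed Newton point is within $O(\delta+\varepsilon^2)|J|$ of $N(t)$. Let $t'$ be its projection onto $J$. By (9), there is an absolute constant $C\ge4$ such that

$$
E(t')\le E(t)^2+C(\delta+\varepsilon^2).\tag{A.8}
$$

The old list can be reused at $t'$. Tightness gives $\lambda_j(t_+)-\lambda_j(t_-)\le(\exp(1/20)-1)d_j(t')$ and $d_j(t)\le2d_j(t')$. Since $\lambda_j'=w_j$ varies by a factor of at most $\exp(0.1)$, we have $|\lambda_j(t')-\lambda_j(t)|\le d_j(t')|t'-t|/|J|$. So the old list is $(2\delta+|t'-t|/|J|)$-accurate at $t'$.

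Suppose $E(t)\le\theta$ and $\delta\le\theta^2$, where $\varepsilon\le\theta\le1/(6C)$. By (A.8), $E(t')\le\theta':=3C\theta^2$. The old list has accuracy $2\theta^2+\theta+\theta'\le2\theta\le1/10$ at $t'$. Two applications of Lemma A.3(a) improve this to $128\theta^4\le(\theta')^2$. Thus $O(n^2)$ operations replace $\theta$ by $3C\theta^2$ in both hypotheses.

The hypotheses hold with $\theta=1/(6C)$ after $O(1)$ ordinary bisections within $J$, carried out as in the localization phase. After $O(\log\log(1/\varepsilon))$ further steps, $\theta<\varepsilon$. Then $|h(t)-1|\le\varepsilon$ by (9).

*Output.* Apply the above with $\varepsilon/2$. At the resulting $t$, compute a $\delta$-accurate list and substitute it into (3). In the orthonormal basis formed by the $(v_i,0)$ and $e$, every entry of $w_j\lambda_jz_jz_j^T$ is computed with relative error $O(\delta)$. The first $p$ rows of this matrix equal $[A\ \ b]\,w_jz_jz_j^T$, whose Frobenius norm is at most $\|(X,y)\|$. The error in $\Pi(t)$ is therefore $O(n\delta)\|(X,y)\|$. Take $\delta$ to be a small constant times $\varepsilon/n$, and use (2). Assembling (3) takes $O(1)$ matrix products. ∎

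### A.4 Proof of Theorem 6

We use an adversary argument, first on unscaled data. Let $A=-\operatorname{diag}(1,\dots,p)$ and $b_i=\sqrt{c_i}$, where $c_i\in[\frac12,\frac32]$ and $\sum_ic_i=p$. Then

$$
m(x)=x-\sum_i\frac{c_i}{x+i},\qquad1\le m'(x)\le4\quad(x\ge0).
$$

Let $\tau=m(0)$. For $t<\tau$, both $h$ and $h'$ vanish. For $t>\tau$ there is exactly one positive eigenvalue $\lambda$, and

$$
\lambda\ge\frac{t-\tau}4,\qquad h(t)=\frac\lambda{m'(\lambda)}\ge\frac{t-\tau}{16},\qquad h'(t)=\frac{m'(\lambda)-\lambda m''(\lambda)}{m'(\lambda)^3}.\tag{A.9}
$$

Let $K=\lfloor(p-2)/3\rfloor$. We may assume that the method makes exactly $K$ queries, and we treat its output as query $K+1$. Define numbers depending only on $p$ by

$$
\epsilon_0=1,\qquad\theta_k=\frac{\epsilon_k}{2p^{p+1}},\qquad\epsilon_{k+1}=\frac{\theta_k(\epsilon_k/8)^p}{p!}.
$$

Start with all $c_i=1$. After $k$ queries we maintain three properties:

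- the current $c$ agrees with all answers given;
- $\sum_ic_i=p$ and $|c_i-1|\le k/(2p)$;
- every queried point is at distance at least $\epsilon_k$ from $\tau$.

Suppose $k\le K$ and a new query arrives. Let $\mathcal L$ be the list of positive eigenvalues at the earlier queries, and put

$$
Q(x)=\frac{\prod_{\lambda\in\mathcal L}\big((x-\lambda)/(1+\lambda)\big)^3}{\prod_{i=1}^p(x+i)}=\sum_{i=1}^p\frac{q_i}{x+i}.
$$

The numerator has degree at most $p-2$, so the expansion is valid and $\sum_iq_i=0$. Since $(i+\lambda)/(1+\lambda)\le p$, we have $|q_i|\le p^p$. Every $\lambda\in\mathcal L$ is at least $\epsilon_k/4$ by (A.9), so

$$
(\epsilon_k/8)^p/p!\le|Q(0)|\le1.
$$

Replace $m$ by $m\pm\theta_kQ$. This preserves $\sum_ic_i$ and changes each $c_i$ by at most $1/(2p)$. It moves $\tau$ by an amount between $\epsilon_{k+1}$ and $\epsilon_k/2$. The earlier queries therefore stay on their sides of $\tau$, at distance at least $\epsilon_{k+1}$. Their answers are unchanged by (A.9), because $Q$ has a triple zero at each point of $\mathcal L$. One of the two signs puts $\tau$ at distance at least $\epsilon_{k+1}$ from the new query. Choose that sign and answer accordingly. This restores the three properties. As $K+1\le p$, all $c_i$ remain in $[\frac12,\frac32]$.

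At the end, the output satisfies $h=0$ or $h\ge2\gamma$, where $\gamma=\epsilon_{K+1}/32$ depends only on $p$. Take $X=\gamma^{-1}\operatorname{diag}(1,\dots,p)$ and $y_i=\sqrt{2c_i}/\gamma$, so that $R=\sqrt{2p}/\gamma$. For these data, $f(\mu)=1-h(\gamma(1-\mu))/\gamma$. Queries to $f$ are thus queries to $h$, and $|f|\ge1$ at the output. ∎

### A.5 Proof of Theorem 7

We use two standard results [13, Chapters 3 and 9].

- *Hilbert's irreducibility theorem.* If $F\in\mathbb Q[\rho,y_1,\dots,y_8]$ is irreducible and has positive degree in $\rho$, then $F(\cdot,y)$ is irreducible over $\mathbb Q$ for some $y\in\mathbb Q^8$.
- *Heights.* Let $\operatorname{ht}$ be the absolute logarithmic Weil height. The sum, difference, product and quotient of algebraic numbers $\alpha,\alpha'$ have height at most $\operatorname{ht}\alpha+\operatorname{ht}\alpha'+\log2$. Taking a root does not increase the height. If $\alpha\ne0$, then $|\alpha|\ge\exp(-\deg\alpha\cdot\operatorname{ht}\alpha)$.

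Set $y_i=0$ for $i>8$. Let $\rho\ge0$ be the unique solution of

$$
2\rho=\sum_{i=1}^8\frac{y_i^2}{(1+i+\rho)^2}.
$$

Define $v\in\mathbb R^p$ by $v_i=y_i/(1+i+\rho)$, and put $\Omega=X+\frac12vv^T$ and $\eta=\Omega v$. Since $\|v\|_2^2=2\rho$, we have $\eta=y-v$. As $\Omega\succ0$,

$$
\nabla\phi(\Omega,\eta)=(-\tfrac12vv^T,\ v)=(X,y)-(\Omega,\eta).
$$

Hence $(\Omega,\eta)=\mathbf{prox}_\phi(X,y)$, and $\rho=\operatorname{Tr}(\Omega-X)$.

The number $\rho$ is a root of

$$
F=2\rho\prod_{i=1}^8(1+i+\rho)^2-\sum_{i=1}^8y_i^2\prod_{j\le8,\ j\ne i}(1+j+\rho)^2.
$$

As a polynomial in $y$ over $\mathbb Q(\rho)$, this is a quadric whose quadratic part has rank 8, so it is irreducible. Its coefficients are coprime in $\mathbb Q[\rho]$, so $F$ is irreducible in $\mathbb Q[\rho,y]$. By Hilbert's theorem we can fix a rational $y$ for which $\rho$ has degree 17.

An approximation of the proximity operator to relative error $2^{-2^k}$ gives, by taking a trace, a number $\tilde\rho$ with $|\tilde\rho-\rho|=O(2^{-2^k})$. Here and below, constants may depend on $p$, $y$ and the program.

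Suppose $\tilde\rho$ is computed in $T$ operations. It lies in a tower of at most $T$ field extensions, each of degree at most 14. Its degree is therefore prime to 17, and $\tilde\rho\ne\rho$. The difference $\tilde\rho-\rho$ has degree at most $17\cdot14^T$ and height $O(2^T\log k)$. The height inequality gives $2^k=O(28^T\log k)$, and hence $T=\Omega(k)$. ∎
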